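# Additive isotone regression with singular designs: an exact condition for the oracle property and coupled limit laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study least squares in an additive isotone model with a fixed number of covariates and a random design that need not have a density. We assume continuous marginals, absence of concurvity, a condition on joint extremes, bounded components and errors with a moment of order above two. Consider the condition that, for each pair of covariates, two independent observations agree up to $r$ in both coordinates, on the quantile scale, with probability $o(r)$. We show that it implies the oracle property in $L_2$, outside a shrinking boundary region. It is also necessary if the errors are nondegenerate and the components have positive derivatives almost everywhere. For such components we also treat designs that violate the condition through finitely many smooth curves. We obtain the limit law of the estimator, in measure over the evaluation point. It is described by a possibly infinite system of coupled convex minorant problems.

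## 1. Introduction

In this paper we ask for which designs the least squares estimator in an additive isotone model behaves, component by component, as if the other components were known. We also ask what takes the place of this oracle property when it fails. Our first result answers the first question by a necessary and sufficient condition. Our second result gives the limit law for designs that put mass on smooth curves.

The starting point is Mammen and Yu [9]. They stated the oracle property for differentiable, strictly monotone components and a design density that is continuous, bounded away from zero and has Hölder continuous bivariate marginals. They conjectured that flat parts can be allowed. They also proposed an explanation: isotone least squares is a local smoother, and local smoothers acting on different covariates should not interfere with each other. This explanation does not refer to densities. Whether it is correct becomes a real question when covariates are tied with positive probability. This happens for repeated measurements with movers and stayers, and for lifetimes subject to a common shock.

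We turn the explanation into a theorem. Under the assumptions of Section 2, the oracle property holds exactly when two observations that are neighbors in one covariate are rarely neighbors in another. Rough or unbounded densities do no harm, and neither do many singular designs. On the other hand, any positive mass on a curve of finite length destroys the property. For smooth curves, the estimation error at one point is coupled to the errors at all points that can be reached from it along the curves. There may be infinitely many of these.

For smoothing estimators the oracle property goes back to Mammen, Linton and Nielsen [8]; see also Horowitz, Klemelä and Mammen [7]. For shape constrained additive models, Chen and Samworth [2] proved consistency, and Han and Wellner [6] obtained rates under heavy tailed errors. Guntuboyina and Sen [5] showed that on a lattice the estimator coincides with the oracle, and remarked that general designs may be much harder. Ren [11] derived limit laws on lattices and lists random designs as an open problem. That paper also points out that the proof in [9] uses a uniform bound on the fitted components for which no complete proof seems to be available. We do not use this bound, and for some of our designs it is false. Our conclusions are in $L_2$ and in measure. We make no claim about the supremum norm or about an individual prescribed point.

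Some of our tools are borrowed. The univariate moment bound follows Zhang [13]. The use of max–min formulas with windows bounded from above and below is taken from [9]. Analyzing an optimizer through finitely many steps of an algorithm is familiar from high-dimensional statistics, see Bayati and Montanari [1].

The next section contains the condition for the oracle property. The limit law is given in Section 3 and examples are discussed in Section 4. All proofs are in the Appendix.

## 2. Asymptotics for general designs

We observe i.i.d. copies $(X^i,Y^i)$, $i=1,\dots,n$, of $(X,Y)$, where
$$Y=c+m_1(X_1)+\dots+m_d(X_d)+\varepsilon$$
and $d\ge2$ is fixed. The covariates have continuous distribution functions. Since the fit depends only on their ranks, we take each $X_j$ to be uniform on $[0,1]$. We normalize by $\int_0^1m_j=0$.

The estimators $\widehat c,\widehat m_1,\dots,\widehat m_d$ are any measurable choice of a minimizer of
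$$\sum_{i=1}^n\big(Y^i-c-\mu_1(X_1^i)-\dots-\mu_d(X_d^i)\big)^2$$
over constants and nondecreasing functions. No bound is imposed on these functions. The oracle estimator $\widehat m_j^{OR}$ is the isotonic regression of $m_j(X_j^i)+\varepsilon^i$ on $X_j^i$, extended as a step function. Both $\widehat m_j$ and $\widehat m_j^{OR}$ are centered to have integral zero over $I_n=[n^{-4/5},1-n^{-4/5}]$. We say that the *oracle property* holds if
$$\int_{I_n}(\widehat m_j-\widehat m_j^{OR})^2=o_P(n^{-2/3}),\qquad j=1,\dots,d.\tag{1}$$

We make the following assumptions. The letter $C$ stands for constants that may change from line to line.

(A1) The functions $m_j$ are bounded and nondecreasing.

(A2) $E[\varepsilon|X]=0$ and $E[|\varepsilon|^p|X]\le C$ a.s. for some $p>2$.

(A3) There is a $\kappa>0$ with $\operatorname{Var}\sum_jg_j(X_j)\ge\kappa\sum_j\operatorname{Var}g_j(X_j)$ for all square integrable $g_j$.

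(A4) There is a $c_0>0$ such that for all $j$, all $L>1$ and all sufficiently small $\delta$,
$$P\big(X_j\ge1-\delta,\ \min_{k\ne j}X_k\ge L\delta\big)\ge c_0\delta,\qquad P\big(X_j\le\delta,\ \max_{k\ne j}X_k\le1-L\delta\big)\ge c_0\delta .$$

Condition (A1) allows jumps, flat parts and singular parts. Condition (A3) is the usual exclusion of concurvity. Condition (A4) says that an extreme value of one covariate is not always accompanied by an opposite extreme of another. Both (A3) and (A4) hold if the law of $X$ dominates a positive multiple of Lebesgue measure, whatever its singular part may be. They also hold for nondegenerate Gaussian copulas, by Hermite expansion and asymptotic independence. The assumptions of [9] imply (A1)–(A4).

For a finite measure $\nu$ on $[0,1]^2$ put
$$\gamma_\nu(r)=r^{-1}(\nu\otimes\nu)\{(x,x'):|x_1-x_1'|\le r,\ |x_2-x_2'|\le r\}.$$
Here $r\gamma_\nu(r)$ is the correlation integral of Grassberger and Procaccia [3]. Up to constant factors it equals $\sum_Q\nu(Q)^2$, with the sum over a grid of squares of side $r$. We write $\gamma_{jk}$ when $\nu$ is the law of $(X_j,X_k)$. Then $0\le\gamma_{jk}\le2$, and our condition is
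$$\lim_{r\to0}\gamma_{jk}(r)=0\qquad\text{for all }j\ne k.\tag{2}$$

**Theorem 1.** *Suppose that (A1)–(A4) hold.*

*(i) For all $j$, $\int_{I_n}(\widehat m_j-m_j)^2=O_P(n^{-2/3})$.*

*(ii) Condition (2) implies the oracle property.*

*(iii) Suppose also that $m_j'>0$ a.e. for all $j$, and that $E[\varepsilon^2|X]$ is bounded away from zero. Then the oracle property implies (2).*

Part (ii) includes the $L_2$ form of the conjecture on flat parts in [9]. Part (iii) concerns each single regression function and error law with the stated properties. Thus neither smoothness of the components nor normality of the errors can compensate for a violation of (2).

**Corollary 1.** *Suppose that (A1)–(A4) hold. If the law of every pair $(X_j,X_k)$, $j\neq k$, vanishes on all sets of finite one-dimensional Hausdorff measure, then the oracle property holds. In particular, it holds if all pairs have densities. Under the additional assumptions of Theorem 1(iii), it fails if some pair gives positive mass to a curve of finite length.*

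## 3. Limit laws for designs that charge curves

An *arc* from $j$ to $k\ne j$ is a $C^1$ diffeomorphism $\varphi$ between two open subintervals of $(0,1)$, labelled with the pair $(j,k)$. Its inverse is an arc from $k$ to $j$.

(A5) There is a finite, possibly empty, family of arcs that is closed under inversion, and in which arcs with the same label have disjoint graphs. For $j\ne k$, the restriction $\nu_{jk}$ of the law of $(X_j,X_k)$ to the complement of these graphs satisfies $\gamma_{\nu_{jk}}(r)\to0$.

A *site* is a pair $y=(j,x)$ with $x\in(0,1)$. Sites carry Lebesgue measure. We put $m'(y)=m_j'(x)$ and $\sigma^2(y)=E[\varepsilon^2|X_j=x]$. An arc $\varphi$ from $j$ to $k$ that is defined at $x$ maps $y$ to the site $\varphi(y)=(k,\varphi(x))$, and we write $\varphi'(y)=\varphi'(x)$. Define weights by
$$w_\varphi(y)\,dx=P\big(X_j\in dx,\ X_k=\varphi(X_j)\big),\qquad \omega_\varphi(y)\,dx=E\big[\varepsilon^2;\ X_j\in dx,\ X_k=\varphi(X_j)\big].$$
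The *orbit* of $y$ is the finite or countable set of sites that can be reached from $y$ by applying arcs.

On an orbit we consider jointly Gaussian, centered, two-sided Brownian motions $W_y$. With $b(s,t)=\min(|s|,|t|)1\{st>0\}$, their covariances are
$$EW_y(s)W_y(t)=\sigma^2(y)b(s,t),\qquad EW_y(s)W_{\varphi(y)}(\varphi'(y)t)=\operatorname{sgn}(\varphi'(y))\,\omega_\varphi(y)\,b(s,t).\tag{3}$$
Distinct sites that are not joined by an arc have uncorrelated processes. The proof shows that this family exists for almost every orbit.

Let $\partial Z$ denote the right derivative of the greatest convex minorant of $Z$ on $\mathbb R$. For a family of functions $D=(D_y)$ put
$$S_yD(t)=\sum_\varphi w_\varphi(y)\int_0^tD_{\varphi(y)}(\varphi'(y)s)\,ds,$$
where the sum is over the arcs that apply to $y$. The limit system is
$$m'(y)t+D_y(t)=\partial\Big[\tfrac12m'(y)t^2+W_y(t)-S_yD(t)\Big].\tag{4}$$
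So each site solves a univariate isotone problem, from whose data the errors at the neighboring sites have been subtracted. We construct a solution by a recursion. Start with $D^{[0]}=0$ and put
$$Z_y^{[r]}(t)=\tfrac12m'(y)t^2+\Big(1-\frac1d\Big)\int_0^tD_y^{[r]}+\frac1d\big(W_y(t)-S_yD^{[r]}(t)\big),\qquad D_y^{[r+1]}(t)=\partial Z_y^{[r]}(t)-m'(y)t.\tag{5}$$

**Theorem 2.** *Suppose that (A1)–(A5) hold and that $m_j'>0$ a.e. for all $j$. For almost every site $y$, the recursion (5) is well defined, and $D_y^{[r]}$ converges a.s., locally in $L_2$, to a right continuous function $D_y$. These limits solve (4). For every $j$, the bounded Lipschitz distance between the laws of*
$$n^{1/3}\big(\widehat m_j(x)-m_j(x)\big)\qquad\text{and}\qquad D_{(j,x)}(0)$$
*tends to zero in Lebesgue measure with respect to $x$.*

The recursion converges geometrically, see (20). If all weights at $y$ vanish, then (4) is the classical problem. In that case $D_y(0)$ has the law of $(4\sigma^2(y)m'(y))^{1/3}\arg\min_t(W(t)+t^2)$ for a standard Brownian motion $W$, compare Groeneboom [4]. Under (2) this applies at almost all sites. We do not discuss whether (4) has other solutions, and we have no limit law for designs outside (A5).

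## 4. Examples

In all examples $d=2$. With probability $1-\lambda$, where $0<\lambda<1$, the covariates are independent. Hence (A3) and (A4) hold. The errors have constant conditional variance $\sigma^2>0$, and $m_1',m_2'>0$ a.e.

*Ties.* Let $X_2=X_1$ with probability $\lambda$. Then $\gamma_{12}(r)\to2\lambda^2$, so the oracle property fails for every $\lambda$. An orbit consists of two sites, whose Brownian motions have correlation $\lambda$. The limit system is
$$m_j'(x)t+D_j(t)=\partial\Big[\tfrac12m_j'(x)t^2+W_j(t)-\lambda\int_0^tD_{3-j}\Big],\qquad j=1,2 .$$

*Opposite ties.* Let $X_2=1-X_1$ with probability $\lambda$. Then the sites $(1,x)$ and $(2,1-x)$ are coupled, with time reversed. With probability bounded away from zero, the observation with the largest $X_1$ also has the smallest $X_2$. At this point $\widehat m_1$ can be raised and $\widehat m_2$ lowered by any common amount without changing the fit. This is why (1) omits a boundary region.

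*An infinite system.* Let $X_2=X_1$ with probability $\lambda/2$, and let $X_2=X_1+\alpha\bmod1$ with probability $\lambda/2$, for an irrational $\alpha$. Almost every orbit is a two-sided infinite chain. The limit at $x$ is defined through the slopes of both components at all points $x+k\alpha \bmod 1$, $k\in\mathbb Z$.

*Functional dependence that does no harm.* With probability $\lambda$, let $X_2$ be obtained from $X_1=0.b_1b_2b_3\ldots$ by keeping the binary digits $b_2,b_4,\ldots$. For this part of the law, each occupied dyadic square of side $2^{-l}$ has mass $2^{-l-\lceil l/2\rceil}$. Hence $\gamma_{12}(r)=O(r^{1/2})$ and the oracle property holds. On centered functions, the operator $g\mapsto E[g(X_2)|X_1]$ is $\lambda$ times an isometry. So compactness of this operator, on which the usual theory of backfitting rests, is not necessary for the oracle property.

## Appendix: Proofs

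We put $h=n^{-1/3}$ and assume without loss of generality that $c=0$ and $p<3$. We write $\mathbf X$ for the design and $P_n$ for the empirical measure. The norm of $L_s(P_n)$ is $\|\cdot\|_{s,n}$, with $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for $s=2$. The norm of $L_2(P)$ is $\|\cdot\|$. Truncation to $[-A,A]$ is denoted by $[\cdot]_A$, and $\operatorname{Av}_I$ is the average over the observations whose relevant covariate lies in $I$.

Let $H_j\subset\mathbb R^n$ be the cone of vectors that are nondecreasing in $X_j$, and let $\Pi_j$ be the projection onto it. Projections are extended to monotone step functions on $[0,1]$. The map $\Pi_j$ preserves order and means, and it is nonexpansive in $\|\cdot\|_n$ and in the supremum norm. We put
$$u_j=\Pi_j(m_j+\varepsilon)-m_j,\qquad U_{-j}=\sum_{k\ne j}u_k .$$

### A.1. Proof of Theorem 1

The proof rests on a series of lemmas. The first one compares empirical and population norms.

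**Lemma 3.** *Let $N=\lceil n^{0.95}\rceil$. There is an event $\mathcal E_n$, determined by $\mathbf X$ and with probability tending to one, on which the following holds. The ratio $P_n(X_j\in I)/|I|$ tends to one uniformly over intervals $I\subset[0,1]$ with $|I|\ge n^{-0.9}$. Moreover,*
$$\big|\|g\|_n-\|g\|\big|\le n^{-0.02}\|g\|+C\Lambda N^{-1/2}$$
*for all $g=\sum_jg_j(x_j)$ whose summands have total variation at most $\Lambda$.*

*Proof.* We use the following form of the matrix Chernoff bound (Tropp [12]). Suppose that $\|g\|_\infty^2\le K\|g\|^2$ on a linear space of dimension $k$, and let $0<\eta<1$. Then $|\|g\|_n^2-\|g\|^2|\le\eta\|g\|^2$ on that space, with probability at least $1-2k\exp(-\eta^2n/(3K))$.

Apply this with $\eta=n^{-0.02}$ to sums of step functions on $N$ equal cells. By (A3) we can take $K=CN$. Indicators of cells give the first claim. For the second, replace each $g_j$ by such a step function. The error is at most $C\Lambda N^{-1/2}$ in both norms. □

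**Lemma 4.** *Let $0<\tau\le1$ and $u=\Pi_j(m_j+\tau\varepsilon)-m_j$. Then $E\|u\|_{p,n}^p\le Ch^p$ and $E\|u\|_\infty^2\le C$. Furthermore, $u(x)=o_P(h)$ at every $x\in(0,1)$ with $m_j'(x)=0$.*

*Proof.* At a design point $x$, the max–min formula gives
$$u(x)\le m_j(x+t)-m_j(x)+\max_{a\le x}|\operatorname{Av}_{[a,x+t]}\varepsilon|,\tag{6}$$
and there is a symmetric lower bound. Apply the Doob and Marcinkiewicz–Zygmund inequalities on dyadic blocks, given $\mathbf X$. They bound the $p$-th moment of the maximum by $CN_t^{-p/2}$, where $N_t\geq1$ counts the observations in $[x,x+t]$. We have $EN_t^{-p/2}\le C\min(1,(nt)^{-p/2})$.

Put $m^*(x)=1+\sup_{x'\ne x}(m_j(x')-m_j(x))/(x'-x)$. By the weak type maximal inequality, $\{m^*>s\}$ has measure at most $C/s$. So $(m^*)^{p/3}$ is integrable. With $t=\min(hm^*(x)^{-2/3},1-x)$ we get
$$E[u(x)_+^p\,|\,X_j^1=x]\le Ch^pm^*(x)^{p/3}+C\min\big(1,(n(1-x))^{-p/2}\big).$$
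The integral of the right hand side is $O(h^p+n^{-1})=O(h^p)$. The negative part is treated in the same way.

The bound on $\|u\|_\infty$ follows from (6) at the two extreme design points. Finally, if $m_j'(x)=0$, apply (6) at the design points adjacent to $x$, with $t=Rh$. This gives $|u(x)|\le o(h)+O_P(hR^{-1/2})$, and $R$ is arbitrary. □

The next lemma replaces the uniform bound on the fitted components. Let $\widehat r$ be the least squares residual vector.

**Lemma 5.** *With probability tending to one there are nondecreasing functions $f_j$ with the following properties, where $e_j=f_j-m_j$, $v_j=e_j-u_j$ and $V=\sum_jv_j$.*

*(a) $f_j-\widehat m_j$ is constant on $I_n$, and this constant is $o_P(h)$.*

*(b) $\|f_j\|_\infty=o_P(n^{0.45}h)$, $\|e_j\|_n=O_P(h)$ and $P_ne_j=o_P(h)$.*

*(c) $\widehat r=\varepsilon-\sum_je_j+\zeta$ with $\|\zeta\|_n=o_P(h)$. Also $\langle\widehat r,f_j\rangle_n=0$, and $\langle\widehat r,g\rangle_n\le0$ for all $g\in H_j$.*

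*(d) $\|v_j\|_n\le C\|V\|_n+o_P(h)$, and*
$$0\le\langle\widehat r,v_j\rangle_n\le-\langle U_{-j}+V-\zeta,\,v_j\rangle_n.\tag{7}$$

*Proof.* Let $F$ and $\widehat F$ be the true and fitted regression functions, and put $\rho=\|\widehat F-F\|_n$. For the moment, shift the components so that $\widehat F=\sum_j\widehat m_j$ and $\widehat m_j(1/2)=0$ for $j\ge2$. Fix $L\ge\max(d^{20},2/c_0)$ and put
$$\delta_l=L^{-l},\qquad M_l=\max_j\sup_{[\delta_l,1-\delta_l]}|\widehat m_j|,\qquad a_l=\delta_l^{1/2}M_l .$$

By (A4), for $l$ larger than some $l_0$, the set
$$\{1-\delta_l\le x_j<1-\delta_{l+1},\ \min_{k\ne j}x_k\ge\delta_{l-1}\}$$
has probability at least $c_0\delta_l/2$. With probability tending to one, its empirical measure is at least $c_0\delta_l/4$ for all such $l$ with $\delta_l\ge n^{-0.9}$. On this set, $\widehat m_j(1-\delta_l)\le\widehat F+(d-1)M_{l-1}$. Average over the observations in the set, and argue symmetrically at the lower end. Since the sets are disjoint for different $l$, we obtain
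$$a_l\le L^{-0.45}a_{l-1}+C\delta_l^{1/2}+b_l,\qquad\text{with }\sum_lb_l^2\le C\rho^2 .$$
Iteration gives $a_l\le C\delta_l^{0.45}(1+M_{l_0})+b_l'$, with $\sum_lb_l'^2\le C\rho^2$. The number of $l$ with $n^{-0.9}\le\delta_l\le n^{-0.8}$ is of order $\log n$. So for one of them, with $\delta=\delta_l$ and $a=a_l$,
$$a\le Cn^{-0.36}(1+M_{l_0})+C\rho(\log n)^{-1/2}.\tag{8}$$

Let $f_j$ be $\widehat m_j$ clipped to the range $[\widehat m_j(\delta),\widehat m_j(1-\delta)]$. Put $\zeta=\sum_jf_j-\widehat F$. This vector vanishes outside the set $B$ of observations with $X^i\notin[\delta,1-\delta]^d$. Optimality of $\widehat F$ gives $\|(Y-\widehat F)1_B\|_n\le\|(Y-\sum_jf_j)1_B\|_n$. Since $P_n(B)\le C\delta$, we get
$$\|\zeta\|_n\le Ca+O_P(n^{-0.4}).$$
By Lemma 3, $\|\sum_jf_j\|\le C(1+\rho+a)+o_P(1)$. By (A3), monotonicity and the normalization at $1/2$, a bound of the same form holds for $M_{l_0}$. Hence (8) yields
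$$a+\|\zeta\|_n\le o_P(h)+o(1)\rho.\tag{9}$$

The inequality in (c) is the first order condition for $\widehat F$. Moreover, $\widehat r$ is orthogonal to every function of the vector $\widehat m_j$, because adding a small multiple of such a function preserves monotonicity. In particular $\langle\widehat r,f_j\rangle_n=0$ and $P_n\widehat r=0$. Now add constants with sum zero to the $f_j$, so that $P_ne_j$ does not depend on $j$. Then $P_nv_j=P_nV/d$.

The oracle residual $\varepsilon-u_j$ satisfies the corresponding first order conditions. Therefore $\langle\widehat r,v_j\rangle_n\ge0\ge\langle\varepsilon-u_j,v_j\rangle_n$. Since
$$(\varepsilon-u_j)-\widehat r=U_{-j}+V-\zeta,\tag{10}$$
this proves (7). Summation over $j$ gives
$$\|V\|_n^2\le\|\zeta\|_n\|V\|_n+\sum_j|\langle U_{-j},v_j\rangle_n|.\tag{11}$$

Lemma 3 and (A3) give $\|v_j\|_n\le C(\|V\|_n+a)+o_P(h)$. Lemma 4 gives $\|u_j\|_n=O_P(h)$, so $\rho\le\|V\|_n+\|\zeta\|_n+O_P(h)$. Inserting these bounds and (9) into (11), we find $\|V\|_n=O_P(h)$. Thus $\rho=O_P(h)$ and $a+\|\zeta\|_n=o_P(h)$. Together with $dP_ne_j=P_n(\varepsilon+\zeta)$, this proves (b)–(d).

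For (a), note that $|(P_n-P)e_j|\le O_P(n^{-1/2})(1+\|f_j\|_\infty)=o_P(h)$, by integration by parts. Also $\|e_j\|=O_P(h)$ by Lemma 3. Hence $\int_{I_n}f_j=o_P(h)$. □

Lemmas 3 and 5 prove Theorem 1(i). The argument for (a) also shows that $\widehat m_j^{OR}-(m_j+u_j)$ is a constant of order $o_P(h)$. Therefore (1) is equivalent to $\|v_j1_{I_n}\|=o_P(h)$ for all $j$.

The next two lemmas are needed for both theorems. For $0<\tau\le1$ define a map on tuples by
$$(Tg)_j=\Pi_j\Big(g_j+\tau\big(Y-\sum_kg_k\big)\Big),$$
and put $e^{[r]}=T^rm-m$. Then
$$e_j^{[r+1]}=\Pi_j(m_j+z)-m_j\quad\text{with}\quad z=e_j^{[r]}+\tau\Big(\varepsilon-\sum_ke_k^{[r]}\Big).\tag{12}$$
For $\tau=1$ we have $e_j^{[1]}=u_j$. In Lemmas 6–8 and in Section A.2, expectations are restricted to $\mathcal E_n$. By Lemmas 3 and 4 and nonexpansiveness, each $e=e_j^{[r]}$ satisfies
$$E\|e\|_n^2+E\|e\|^2\le Ch^2,\qquad E\|e\|_\infty^2\le C,\tag{13}$$
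with $C$ depending on $r$. The last bound also controls the total variation of $e$.

For $R>2$ and $Rh\le x\le1-Rh$ define
$$M_Rz(x)=h^{-1}\max_{x-Rh\le a\le x-h/R}\ \min_{x+h/R\le b\le x+Rh}\operatorname{Av}_{(a,b]}\big(m_j-m_j(x)+z\big).$$
For other $x$ put $M_Rz(x)=0$. Define $M_R'z$ in the same way, with max and min interchanged.

**Lemma 6.** *For $e=e_j^{[r+1]}$ and $z$ as in (12),*
$$\lim_{A\to\infty}\limsup_{R\to\infty}\limsup_{n\to\infty}\int_{\{m_j'>0\}}E\big|e(x)/h-[M_Rz(x)]_A\big|\,dx=0 .$$
*The same holds for $M_R'$.*

*Proof.* Let $f=m_j+e$. An average of $m_j+z$ that starts at the left end of a level set of $f$ is at least the value of $f$ on that set. An average that stops at the right end is at most this value. Apply this to the level sets of the last design point before $x-h/R$ and of the first one after $x+h/R$. If both lie in $(x-Rh,x+Rh)$, then
$$|e(x)-hM_Rz(x)|\le f(x+2h/R)-f(x-2h/R),$$
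and likewise for $M_R'$. By (13), the expected integral of the right hand side is at most $Ch/R$.

Otherwise $f$ is constant on an interval of length $(R-2)h$ within distance $Rh$ of $x$. If $m_j'(x)\ge\eta$ and $R$ and then $n$ are large, this forces
$$\int_{-R}^R\big(e(x+th)/h\big)^2dt\ge\eta^2R^3/C .$$
By (13), the left hand side has expected integral over $x$ at most $CR$. So this case has asymptotic measure at most $C/(\eta R)^2$. Finally, truncation of $e/h$ at $A$ costs at most $C/A$. □

We call $e$ *centered* if $\int_0^1E\,|E[e(x)|\mathbf X]|\,dx=o(h)$.

**Lemma 7.** *Let $e=u_k$, or let $e=e_k^{[r]}$ and suppose that $m_l'>0$ a.e. for all $l$. Suppose that $e$ is centered. Let $j\ne k$, and let the restriction $\nu$ of the law of $(X_j,X_k)$ to a Borel set $G$ satisfy $\gamma_\nu(s)\to0$ as $s\to0$. Then for each $t>0$,*
$$\int E\big|\langle g_x,e\rangle_n\big|\,dx=o(h^2),\qquad\text{where }g_x=1_G(X_j,X_k)\,1\{x<X_j\le x+th\}.$$

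*Proof.* For each $\eta>0$ we first construct a function $\xi$ of $x_k$ that is constant on the cells $J$ of a regular grid. The mesh lies between $sh/2$ and $sh$, where $s=s(\eta)\le1$. We require
$$\limsup_nh^{-1}E\|e-\xi\|_{1,n}\le\eta,\qquad|\xi(\varepsilon)-\xi(\varepsilon')|\le B|\varepsilon-\varepsilon'| .\tag{14}$$
The second inequality is between vectors, entry by entry. The matrix $B$ has nonnegative entries, depends only on $\mathbf X$, and has operator norm at most $C_\eta$.

We use induction on $r$, starting from $e^{[0]}=0$. By Lemma 6, and by Lemma 4 on the set $\{m_k'=0\}$, we can choose $A$ and $R$ such that $h[M_Rz]_A1\{m_k'>0\}$ approximates $e$ in $L_1(dx)$ to within an arbitrarily small multiple of $h$. For any $z'$,
$$h|M_Rz(x)-M_Rz'(x)|\le C_Rh^{-1}P_n\big(|z-z'|\,1\{|X_k-x|\le Rh\}\big).\tag{15}$$
Let $z'$ be obtained from $z$ by replacing the preceding iterates by their approximations. By (15), this costs at most $C_R\|z-z'\|_{1,n}$ in $L_1(dx)$. Once $R$ is fixed, this can also be made a small multiple of $h$.

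Take for $\xi$ the Lebesgue cell averages of $h[M_Rz']_A1\{m_k'>0\}$. Averaging $e$ itself over cells changes it by at most $Csh$ in $E\|\cdot\|_{1,n}$, by (13). This gives the first part of (14). The second part follows from (15) with $B=C_RB_0(I+2\sum_lB_l)$. Here the $B_l$ are the matrices from the preceding step, and $B_0$ has entries $(nh)^{-1}1\{|X_k^i-X_k^{i'}|\le(R+1)h\}$. The row and column sums of $B_0$ are bounded, so (14) is proved.

Let $\bar g_x$ be the vector of empirical averages of $g_x$ over the cells $J$. Then $\langle g_x,\xi\rangle_n=\langle\bar g_x,\xi\rangle_n$. The Efron–Stein inequality and (14) give
$$\operatorname{Var}\big(\langle g_x,\xi\rangle_n\,|\,\mathbf X\big)\le\frac{C_\eta}n\|\bar g_x\|_n^2\le\frac{C_\eta}{nh}\sum_J\big(P_ng_x1_J\big)^2 .$$
Expanding the squares, the expected integral over $x$ is at most
$$\frac{C_\eta\,t}{n}\Big(\frac1n+(\nu\otimes\nu)\{|x_1-x_1'|\le th,\ |x_2-x_2'|\le h\}\Big)=o(h^4).$$

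It remains to bound the approximation error and the conditional mean. Since $\int g_x\,dx\le th$, together they contribute at most
$$th\,\big(2E\|e-\xi\|_{1,n}+E\|E[e|\mathbf X]\|_{1,n}\big).$$
The last term in parentheses is $o(h)$. This follows from centering, after approximating $E[e|\mathbf X]$ by a step function on the cells of Lemma 3. Now let $\eta\to0$. □

**Lemma 8.** *Each $u_k$ is centered.*

*Proof.* The set $\{m_k'=0\}$ is covered by Lemma 4 and (13). Let $m_k'(x)>0$, and let $x$ be a Lebesgue point of $\sigma_k^2(\cdot)=E[\varepsilon^2|X_k=\cdot]$. Consider the process
$$t\mapsto h^{-2}P_n\big[(m_k-m_k(x)+\varepsilon)1\{x<X_k\le x+th\}\big].\tag{16}$$
Here and below, for $t<0$ the indicator means $-1\{x+th<X_k\le x\}$.

Given $\mathbf X$, this is a partial sum process that satisfies Lyapunov's condition. Its mean and variance functions converge in probability. So its conditional law converges, in probability, to that of $Z(t)=m_k'(x)t^2/2+\sigma_k(x)W(t)$.

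Hence $M_R\varepsilon(x)$ and $M_R'\varepsilon(x)$ converge conditionally to the max–min and the min–max of $(Z(b)-Z(a))/(b-a)$ over $-a,b\in[1/R,R]$. The reflection $t\mapsto-t$ preserves the law of $Z$, and it turns the first limit into minus the second. So the conditional mean of $[M_R\varepsilon(x)]_A+[M_R'\varepsilon(x)]_A$ tends to zero. Lemma 6 completes the proof. □

The last lemma is needed for necessity.

**Lemma 9.** *Under the assumptions of Theorem 1(iii), for almost every $x$ there are $c(x)>0$ and $n(x)$ such that*
$$E\big[\varepsilon^2u_k(X_k^1)\,\big|\,X^1,X^2\big]\ge c(x)h^2$$
*whenever $n\ge n(x)$, $X_k^1=x$ and $|X_k^2-x|\le h$. Here $\varepsilon^2$ is the error of the second observation.*

*Proof.* Take $x$ as in the preceding proof, and let $\widetilde\varepsilon^2$ be a conditionally independent copy of $\varepsilon^2$. By (A2) and the lower bound on the variance, we can choose $K$ such that, given $X^1$ and $X^2$, both $P(|\varepsilon^1|\le K)$ and $E[(\varepsilon^2-\widetilde\varepsilon^2)^2;\,|\varepsilon^2|,|\widetilde\varepsilon^2|\le K]$ are bounded away from zero. Let $Z_n$ be the process (16), computed without the first two observations.

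Consider the event that $Z_n(\pm2)<-2$ and $Z_n>-1$ on $[-1,1]$. Its probability is eventually at least some $\pi_0>0$, because Wiener measure has full support. Adding two observations near $x$ with errors in $[-K,K]$ changes $Z_n$ by $O(h)$. So on this event the cumulative sum diagram over $[x-h,x+h]$ lies strictly above a chord. Thus the first two observations belong to the same level set of the fit.

By (6) and its counterpart, the fit at $x$ is at most $m_k(x+Rh/3)+O_P(hR^{-1/2})$. The fit beyond $x+Rh$ is at least $m_k(x+2Rh/3)-O_P(hR^{-1/2})$. The same applies on the left, and the two bounded errors change these bounds only by $O(h^2)$. So, for large $R$, the level set has at most $3Rnh$ points, outside an event of probability $\pi_0/2$ determined by the other observations.

We have found an event of probability at least $\pi_0/2$ on which the following holds. For $|\varepsilon^1|\le K$, the piecewise linear function $\varepsilon^2\mapsto u_k(x)$ has slope at least $1/(3Rnh)=h^2/(3R)$ on $[-K,K]$. This function is always nondecreasing. The claim follows by writing the covariance as
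$$\tfrac12E\big[(\varepsilon^2-\widetilde\varepsilon^2)(u_k(x)-\widetilde u_k(x))\big],$$
where $\widetilde u_k$ is computed with $\widetilde\varepsilon^2$. □

*Proof of Theorem 1(ii).* By (11) and Lemma 5(d), it suffices to show that $\langle u_k,v_j\rangle_n=o_P(h^2)$ for $j\ne k$.

Fix a small $t>0$, and apply Lemmas 7 and 8 with $G=[0,1]^2$. Averaging over shifts, we find a grid of mesh $th$ in the $j$-th coordinate with $\|\bar u_k\|_{1,n}=o_P(h)$. The bar denotes empirical cell averages. Since $\|\bar u_k\|_{p,n}\le\|u_k\|_{p,n}=O_P(h)$, interpolation gives $\|\bar u_k\|_n=o_P(h)$. With $p'=p/(p-1)<2$, we get
$$|\langle u_k,v_j\rangle_n|\le o_P(h^2)+\|u_k\|_{p,n}\|v_j-\bar v_j\|_{p',n}.$$

By monotonicity and $L_2$ consistency, $v_j$ has total variation at most $C+o_P(1)$ on $[t^2/2,1-t^2/2]$, with $C$ independent of $t$. The cells inside this interval contribute at most $Cth$ to $\|v_j-\bar v_j\|_{1,n}$. By the Cauchy–Schwarz inequality, the other cells contribute at most $Ct\|v_j\|_n$. Interpolation with $\|v_j-\bar v_j\|_n\le\|v_j\|_n=O_P(h)$ gives $\|v_j-\bar v_j\|_{p',n}\le t^{2/p'-1}O_P(h)$. Now let $t\to0$. □

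*Proof of Theorem 1(iii).* Suppose that (1) holds, but that $\gamma_{jk}(h)\ge\gamma_0>0$ along a subsequence of sample sizes. If (2) fails, such a subsequence exists because $r\gamma_{jk}(r)$ is monotone. We bound the expectation of one statistic from above and from below.

By (1) and Lemmas 3 and 5, $\|v_l\|_{1,n}=o_P(h)$ for all $l$. Hence $\|v_l\|_{p',n}=o_P(h)$. Now (11) gives $\|V\|_n=o_P(h)$, and (7) gives $\langle\widehat r,v_j\rangle_n=o_P(h^2)$.

Fix $A$ and $L\geq4$. Let $\psi$ be a possibly random $A$-Lipschitz function with $|\psi|\le ALh$, and put $\theta=m_j+u_j$. Both vectors $A\theta\pm\psi(\theta)$ belong to $H_j$. So Lemma 5(c) yields
$$|\langle\widehat r,\psi(\theta)\rangle_n|\le-A\langle\widehat r,\theta\rangle_n=A\langle\widehat r,v_j\rangle_n=o_P(h^2).$$
The oracle residual is orthogonal to $\psi(\theta)$. Thus (10) gives $\langle U_{-j},\psi(\theta)\rangle_n=o_P(h^2)$, and
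$$|\langle U_{-j},\psi(m_j)\rangle_n|\le A\|U_{-j}\|_n\|u_j\|_n+o_P(h^2).$$
The left hand side is at most $ALh\|U_{-j}\|_n$, so it is uniformly integrable after division by $h^2$. By Lemma 4,
$$\limsup h^{-2}E\langle U_{-j},\psi(m_j)\rangle_n\le C_0A,\tag{17}$$
where $C_0$ depends neither on $A$ nor on $L$.

We now choose $\psi$. Take the cells $I=(a,b]\subset[0,1]$ of a grid of mesh $Lh$, and put
$$\beta_I(x)=\min\{Lh,\ m_j(x)-m_j(a),\ m_j(b)-m_j(x)\}1_I(x),\qquad G_I=(nLh)^{-1/2}\sum_{X_j^i\in I}\varepsilon^i .$$
The increments of $\sum_I[G_I]_A\beta_I$ are bounded by $A$ times those of $m_j$. So this function equals $\psi(m_j)$ for some $\psi$ as above.

Uniformly in $I$, the $G_I$ are asymptotically normal, with bounded variances and bounded $p$-th moments. By the Cauchy–Schwarz inequality, removing the truncation therefore changes the left hand side of (17) by at most $CL\exp(-A^2/C)$. With $A$ a large multiple of $\sqrt{\log L}$ we get
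$$\limsup h^{-2}E\Big\langle U_{-j},\sum_IG_I\beta_I\Big\rangle_n\le C\sqrt{\log L}.\tag{18}$$

Expand this expectation as a sum over covariates $l\ne j$ and pairs of observations $i,i'$. Each $u_l(X_l^i)$ is nondecreasing in $\varepsilon^{i'}$. Hence $E[\varepsilon^{i'}u_l(X_l^i)|\mathbf X]\ge0$, and we may discard any terms that we wish. We keep those with $l=k$ and $i\ne i'$ for which the two observations are within $h$ in both coordinates $j$ and $k$.

Choose $c_1\in(0,1)$, $n_1$, $s_0>0$ and a set $\Gamma\subset[0,1]^2$ with $P((X_j,X_k)\notin\Gamma)\le\gamma_0/4$, on which two properties hold:

- Lemma 9 applies at $x_k$, with $c(x_k)\ge c_1$ and $n(x_k)\le n_1$;
- $|m_j(x_j+s)-m_j(x_j)|\ge c_1|s|$ for $|s|\le s_0$.

These choices do not depend on $L$. The probability that two observations are within $h$ in both coordinates, with the first one in $\Gamma$, is at least $\gamma_0h-2h\gamma_0/4=\gamma_0h/2$.

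Consider two grids shifted by $Lh/2$. For one of them, and for large $n$, at least $\gamma_0h/5$ of this probability comes from pairs with $X_j^1$ in the middle half of a cell $I$. We use that grid. For these pairs $X_j^2\in I$ and $\beta_I(X_j^1)\ge c_1Lh/4$. By Lemma 9, the expectation in (18) is at least
$$(nLh)^{-1/2}(n-1)\cdot\frac{c_1Lh}4\cdot c_1h^2\cdot\frac{\gamma_0h}5=(1+o(1))\frac{c_1^2\gamma_0}{20}\sqrt L\,h^2 .$$
For large $L$ this contradicts (18). □

*Proof of Corollary 1.* Let $\nu$ be the law of a pair, and let $Q(x,r)$ be the square with center $x$ and side $2r$. Then $\gamma_\nu(r)=\int r^{-1}\nu(Q(x,r))\,\nu(dx)$, and the integrand is at most $2$. For each $\eta>0$, the set where its upper limit exceeds $\eta$ has finite one-dimensional Hausdorff measure (Mattila [10], Theorem 6.9). Under the first hypothesis this set is $\nu$-null, and dominated convergence gives (2).

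A curve of finite length meets $O(1/r)$ grid squares of side $r$. If it has positive mass, the Cauchy–Schwarz inequality gives $\sum_Q\nu(Q)^2\ge r/C$, so (2) fails. □

### A.2. Proof of Theorem 2

From now on $\tau=1/d$. For tuples we write $|g|^2=\sum_j\|g_j\|_n^2$. Let $f=(f_j)$ be as in Lemma 5, and put $q=(1-\kappa/d)^{1/2}<1$.

**Lemma 10.** *For each fixed $r$,*
$$|T^rm-f|\le q^r|m-f|+o_P(h),\qquad|e^{[r+1]}-e^{[r]}|\le q^r|e^{[1]}|+o_P(h).$$

*Proof.* Let $g$ and $g'$ be two of the tuples $f,m,Tm,T^2m,\dots$, and put $a=g-g'$. Nonexpansiveness gives
$$|Tg-Tg'|^2\le\sum_j\Big\|a_j-\tau\sum_ka_k\Big\|_n^2=|a|^2-\frac1d\Big\|\sum_ka_k\Big\|_n^2 .$$
Since $\Pi_j$ preserves means, $P_ne_j^{[r]}=\tau P_n\varepsilon$ for $r\ge1$. Together with Lemma 5(b) and (13), this shows that each $a_j$ has norm $O_P(h)$, total variation $o_P(n^{0.45}h)$, and empirical and population mean $o_P(h)$. By Lemma 3 and (A3), $\|\sum_ka_k\|_n^2\ge\kappa|a|^2-o_P(h^2)$. Therefore
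$$|Tg-Tg'|\le q|g-g'|+o_P(h).$$
By Lemma 5(c), $f_j=\Pi_j(f_j+\tau\widehat r)$. So $|Tf-f|\le\|\zeta\|_n=o_P(h)$. Both claims follow by induction. □

For a site $y=(j,x)$ put
$$W_{n,y}(t)=h^{-2}P_n\big[\varepsilon1\{x<X_j\le x+th\}\big],\qquad D_{n,y}^{[r]}(t)=e_j^{[r]}(x+th)/h ,$$
where $e_j^{[r]}$ is set to zero outside $[0,1]$. We use locally uniform convergence for the first process and local $L_1$ convergence for the second. Let $\|D\|_*^2=\int D(t)^2(1+t^2)^{-1}dt$. Note that
$$\Big|\int_0^tD\Big|\le C\|D\|_*(1+|t|^{3/2}).\tag{19}$$

In the rest of the proof, $o_P$ and $O_P$ also refer to a uniformly distributed site, independent of the data. Such a statement at $y$ carries over to the image of $y$ under any fixed composition of arcs, by absolute continuity. For the same reason, almost every orbit avoids any given null set. Arrays over the orbit of $y$ are indexed by these compositions and carry the product topology.

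We say that random elements *converge locally* if the bounded Lipschitz distance between their conditional law given $(y,\mathbf X)$ and the limit law at $y$ is $o_P(1)$. By passing to subsequences, the continuous mapping theorem applies to this notion. So does the usual approximation argument, in which $n\to\infty$ first and the approximation is refined afterwards.

**Lemma 11.** *For each $r$, the array $(W_{n,y'},D_{n,y'}^{[r]})$ over the orbit of $y$ converges locally to $(W_{y'},D_{y'}^{[r]})$. Furthermore, $\int E\|D_y^{[r]}\|_*^2\,dy<\infty$, and each $e_j^{[r]}$ is centered.*

*Proof.* For $r=0$ only the noise has to be considered. As in Lemma 8, the conditional invariance principle applies, and it remains to find the covariances. The conditional covariances differ from their expectations by $o_P(1)$, since $nh\to\infty$.

Windows around distinct sites with the same label $j$ are eventually disjoint. For different labels, the mass on the arcs gives (3) at Lebesgue points of $\omega_\varphi$, and it contributes nothing for sites that are not joined by an arc. For the remaining mass, let $J_x=[x-Kh,x+Kh]$. Then
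$$h^{-2}\int\sup_{x'}\nu_{jk}(J_x\times J_{x'})^2\,dx\le4K^2\gamma_{\nu_{jk}}(2Kh)\to0 .$$
So (3) is a limit of covariance functions. This also proves that the Gaussian family exists.

Suppose that the lemma holds for $r$. With $z$ as in (12), put
$$Z_{n,y}(t)=h^{-2}P_n\big[(m_j-m_j(x)+z)1\{x<X_j\le x+th\}\big].$$
We claim that, locally uniformly in $t$, this equals $Z_y^{[r]}(t)+o_P(1)$ when $W_n$ and $D_n^{[r]}$ are substituted for $W$ and $D^{[r]}$ in (5). This is clear for the drift and the noise.

By (13) and monotonicity, the supremum and the total variation of $D_{n,y}^{[r]}$ on a compact set are $O_P(1)$. Integration by parts therefore lets us replace $P_n$ by Lebesgue measure in the term with $e_j^{[r]}$.

Now take $k\ne j$, and consider the observations on an arc $\varphi$ from $j$ to $k$. Their rescaled empirical distribution function converges to $w_\varphi(y)t$. Also $(\varphi(x+sh)-\varphi(x))/h\to\varphi'(y)s$, locally uniformly. The same argument shows that these observations contribute
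$$w_\varphi(y)\int_0^tD_{n,\varphi(y)}^{[r]}(\varphi'(y)s)\,ds+o_P(1)$$
to $h^{-2}P_n[e_k^{[r]}1\{x<X_j\le x+th\}]$.

The observations off the arcs contribute $o_P(1)$ for each $t$, by Lemma 7 and the induction hypothesis. This holds uniformly on compact sets. Indeed, by the Cauchy–Schwarz inequality and (13), the increment between $s$ and $t$ is at most $(|t-s|+o(1))^{1/2}O_P(1)$. This proves the claim. Hence $Z_n$ converges locally to $Z^{[r]}$, jointly with the noise and the preceding iterates.

For a continuous function $Z$, let $M_RZ(t)$ be the max–min of $(Z(b)-Z(a))/(b-a)$ over $t-a,\,b-t\in[1/R,R]$. This is a continuous functional of $Z$. By Lemma 3 and differentiability of $m_j$ at $x$,
$$M_Rz(x+th)=M_RZ_{n,y}(t)-m'(y)t+o_P(1),$$
locally uniformly, where the functional is extended to step functions in the obvious way.

By (19), $Z_y^{[r]}(t)/t^2\to m'(y)/2>0$ as $|t|\to\infty$. So its convex minorant exists and has contact points tending to $\pm\infty$. The sandwich argument of Lemma 6 then shows that $M_RZ_y^{[r]}\to\partial Z_y^{[r]}$, locally in $L_1$, as $R\to\infty$. Together with Lemma 6, this gives local convergence for $r+1$. The moment bound follows from (13) and Fatou's lemma.

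It remains to show centering. Replacing all $W_y(t)$ by $W_y(-t)$ preserves (3). By induction, it replaces $D_y^{[r+1]}(t)$ by $-D_y^{[r+1]}(-t)$ for almost all $t$. So the average of $D_y^{[r+1]}$ over $[-s,s]$ has a symmetric law. By local convergence and (13), the conditional mean of the corresponding average of $D_{n,y}^{[r+1]}$ tends to zero in $L_1$. By the bound on the total variation, this average differs from $e_j^{[r+1]}(x)/h$ by at most $Cs$ in $L_1$. Let $s\to0$. □

*Proof of Theorem 2.* By Lemmas 3 and 10,
$$\int\|D_{n,y}^{[r+1]}-D_{n,y}^{[r]}\|_*^2\,dy\le Cq^{2r}h^{-2}|e^{[1]}|^2+o_P(1).$$
Truncate the integrand, take expectations, and apply Lemma 11 and Fatou's lemma. This gives
$$\int E\|D_y^{[r+1]}-D_y^{[r]}\|_*^2\,dy\le Cq^{2r},\tag{20}$$
with $C$ independent of $r$. So on almost every orbit, $D_y^{[r]}$ converges a.s. in $\|\cdot\|_*$. The limit has a version $D_y$ for which $m'(y)t+D_y(t)$ is nondecreasing and right continuous.

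By (19), we can pass to the limit in (5). Put
$$F_y(t)=\tfrac12m'(y)t^2+\int_0^tD_y,\qquad R_y(t)=W_y(t)-\int_0^tD_y-S_yD(t).$$
The limit equation reads $F_y'=\partial(F_y+R_y/d)$. It says that $R_y$ attains its minimum over $\mathbb R$ at every point of increase of $F_y'$. This statement does not involve the factor $1/d$. Hence $F_y'=\partial(F_y+R_y)$, which is (4).

Finally, put $D_{n,y}(t)=e_j(x+th)/h$, with $e_j$ from Lemma 5. By Lemmas 3 and 10,
$$\int\|D_{n,y}-D_{n,y}^{[r]}\|_*^2\,dy\le q^{2r}O_P(1)+o_P(1),$$
where the $O_P(1)$ term does not depend on $r$. With Lemma 11 and (20), this shows that $D_{n,y}$ converges locally to $D_y$.

On each compact subinterval of $(0,1)$, the total variation of $e_j$ is $O_P(1)$. There, $e_j(x)/h$ differs from $s^{-1}\int_0^sD_{n,y}$ by at most $s\,O_P(1)$ in $L_1(dx)$. As $s\to0$, we have $s^{-1}\int_0^sD_y\to D_y(0)$. So $e_j(x)/h$ converges locally to $D_y(0)$. By Lemma 5(a), the same holds for $(\widehat m_j(x)-m_j(x))/h$. Integrating out the design completes the proof. □
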